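# B2P-Min: Optimal Moment Sketches for Non-Decomposable Correlation Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch gradients of the Pearson and concordance correlation coefficients (PCC, CCC) are biased. Two resources can be spent against this bias: a larger batch size $B$, and a sketch of $r$ running statistics. We determine the exchange rate between them for every analytic metric of finitely many moments, averaged over $G$ outputs. The smallest sketch that removes the bias is governed by the algebraic type of the metric's gradient. It is empty for a polynomial gradient. It has size about $eG/B$ for a rational gradient whose denominator has degree $e$, about $G/\log_d B$ for an algebraic gradient of degree $d$, and $\Theta(G)$ at every batch size for a transcendental gradient. The constants in the two middle cases are sharp. Thus CCC needs about $2G/B$ numbers, whereas PCC needs about $G/\log_2 B$. The lower bounds hold even if an oracle computes the sketch from the whole population. For PCC, with continuous sketches and no lower bound on the variances, they persist when the gradient may be wrong by any constant factor. The upper bounds are attained by **B2P-Min**, a stop-gradient estimator that updates its sketch from the training batches.

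## 1 Introduction

A mini-batch gives an unbiased gradient when the objective is an average of per-example losses. Correlation objectives are nonlinear functions of population moments, so they lose this property. Yan et al. [1] call the discrepancy the *batch-to-population* (B2P) gap. Their B2P-EMA estimator keeps three moving averages per output. They prove that its conditional mean approaches the population gradient when the parameters move slowly.

This shows that a sketch suffices. It leaves open whether a sketch is needed, or whether a better use of the batch could replace it. Correlation losses are often applied to many outputs at once, for example 250 genes in the transcriptomic benchmark of [1]. We therefore ask: with $G$ outputs and batches of size $B$, how many numbers must a sketch contain to close the gap?

The answer is very different for PCC and CCC, although [1] handles them by the same method. A batch can evaluate, without bias, any polynomial of degree $B$ in the moments. The sketch has to supply the rest. One stored number can replace about $B$ divisions, but only about $\log_2 B$ square roots.

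**Contributions.** We determine the optimal sketch size $r^\star(G,B)$ for all analytic moment metrics (Theorem 5.4). Specifically, we

(i) prove lower bounds that allow any rule for computing the sketch (Theorem 5.2). In particular, for two or more PCC outputs, no sketch-free estimator of any batch size has the correct mean direction;

(ii) construct **B2P-Min**, which has the gradient-tracking guarantee of B2P-EMA and matches these bounds (Theorem 5.3);

(iii) show that the PCC threshold also governs approximation. Below it, the multiplicative error grows polynomially in the ratio between the output variances (Theorem 5.5).

## 2 Related Work

**Optimization of Non-decomposable Objectives.** Existing methods use buffers [2], dual variables [3], moving averages of inner expectations [1, 4, 5], or cached predictions [6]. When they keep running statistics, they keep at least one per inner expectation. These works prove that a particular state suffices. To our knowledge, neither the smallest possible state nor its dependence on the batch size was known. Clearing denominators to get an unbiased direction has been used for generalized eigenproblems [7]. Multilevel debiasing [8] uses batches of unbounded random size, which we do not allow.

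**Unbiased Estimation and Elicitation.** The link between sample size and polynomial degree is due to Halmos [9]. Elicitation complexity asks how many reported numbers determine a statistic [10, 11]. The closest earlier formulation is that of Casalaina-Martin et al. [12], who trade reports against observations using algebraic geometry. Their lower bounds for several observations concern one-dimensional reports. Our problem differs in two ways. The sketch need not determine the target, since it is combined with a fresh batch, and the sketch need not be elicitable.

**Algebraic Tools.** Our constructions adapt Montgomery's simultaneous inversion [13] and the rational univariate representation, which goes back to Kronecker [14]. The lower bounds use the classical monomial count for algebraic dependence, the dominant-term argument behind logarithmic limit sets [15], and Gromov's waist inequality [16], transported to the cube as in [17].

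## 3 Correlation Objectives and Sketched Estimators

### 3.1 Problem Setup and Global Moments

A model $f_\theta(x)\in\mathbb R^G$ predicts $y\in\mathbb R^G$. Fix a feature map $s(f,y)\in\mathbb R^k$ that is differentiable in $f$. Fix also a nonconstant real-analytic function $\varphi$ on a connected open set $U\subset\mathbb R^k$. Put
$$s_g=s(f_{\theta,g}(x),y_g),\qquad m_g(\theta)=\mathbb E[s_g],\qquad J(\theta)=\sum_{g=1}^G\varphi(m_g(\theta)).$$
We omit the averaging factor $1/G$. Write $m=(m_1,\dots,m_G)$, $\psi=\nabla\varphi$ and $\Psi(m)=(\psi(m_g))_{g\le G}$. Then
$$\nabla J=\sum_g\mathbb E[\nabla_\theta s_g]^\top\psi(m_g).$$
The letter $\mu$ denotes the moment vector of a single output.

As in the offline setting of [1], the label moments are known, so we standardize the labels. The two correlation metrics become
$$\text{PCC:}\quad s=(f,f^2,yf),\quad V=\mu_2-\mu_1^2,\quad\varphi=\frac{\mu_3}{\sqrt V},\quad\psi=\frac{(\mu_1\mu_3,\,-\mu_3/2,\,V)}{V^{3/2}},$$
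$$\text{CCC:}\quad s=(f^2,yf),\quad\varphi=\frac{2\mu_2}{1+\mu_1},\quad\psi=\frac{(-2\mu_2,\ 2+2\mu_1)}{(1+\mu_1)^2},$$
with $U=\{V>0\}$ and $U=\{\mu_1>-1\}$ respectively.

### 3.2 Four Types of Population Gradients

Every metric has exactly one of the following types.

| Type | Definition | Examples |
|---|---|---|
| **P** | $\psi$ is polynomial | MSE, covariance |
| **R** | $\psi=p/q$, with $\gcd(q,p_1,\dots,p_k)=1$ and $e=\deg q\ge1$ | CCC and soft F1 ($e=2$); $\log\mathbb E\exp f$ ($e=1$) |
| **A** | $\psi$ generates a field extension of $\mathbb R(\mu)$ of finite degree $d\ge2$ | PCC and RMSE ($d=2$) |
| **T** | some coordinate of $\psi$ is transcendental over $\mathbb R(\mu)$ | $\mu\log\mu$ |

In type A, some real linear combination of the coordinates of $\psi$ generates the extension. Multiplying it by a polynomial gives a generator $\xi$, analytic on $U$, whose minimal polynomial $F(\mu,T)$ is monic in $T$ with coefficients in $\mathbb R[\mu]$. Write $\psi=p(\mu,\xi)/q(\mu)$ with polynomials $p,q$ and $\deg_\xi p<d$. For PCC, take $\xi=\sqrt V$ and $q=V^2$.

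Throughout, $\mathcal K\subset U$ is a compact convex set. We require that $q$ (types R and A) and the discriminant of $F$ (type A) have no zero on $\mathcal K$. For PCC and CCC this is automatic.

### 3.3 Sketched Gradient Estimators

For an i.i.d. batch, let $\omega_i=(f_\theta(x_i),y_i)$.

**Definition 3.1.** An *$(r,B)$-estimator* consists of a closed set $Z\subset\mathbb R^r$ and weights $w_{i,g}(z;\omega_1,\dots,\omega_B)$ that are locally Lipschitz in the sketch $z\in Z$. It outputs
$$\hat g=\sum_{i\le B}\sum_{g\le G}w_{i,g}(z;\omega_1,\dots,\omega_B)\,\nabla_\theta f_{\theta,g}(x_i).$$
A *sketch rule* is any rule that chooses $z_t\in Z$ before batch $t$ is drawn.

This describes a loss module that sees predictions and labels and returns a signal to backpropagate. Its dependence on the batch is arbitrary. The sketch rule may use unlimited memory and may know the population. A batch loss has $r=0$. The pseudo-losses of [1], applied to each output, have $r=3G$.

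## 4 Method: B2P-Min

### 4.1 Polynomial Sketches and Pseudo-losses

A *polynomial sketch* consists of a compact convex set $Z\subset\mathbb R^r$, a Lipschitz map $z^\star:\mathcal K^G\to Z$, and maps $H(z,m)\in\mathbb R^r$ and $W(z,m)\in\mathbb R^{kG}$. The last two are polynomials in $m$, of degrees at most $B$ and $B-1$, whose coefficients are Lipschitz in $z$. For some $\gamma>0$ they satisfy, on $Z\times\mathcal K^G$,
$$\langle H(z,m),z-z^\star(m)\rangle\ge\gamma\|z-z^\star(m)\|^2,\qquad W(z^\star(m),m)=\Psi(m).\tag{1}$$
A monomial in $m$ is estimated without bias by reading each of its factors from a different example.

> **Algorithm 1: B2P-Min training step**
> 1. **Input:** a batch of size $B$, the sketch $z_t$, a rate $\alpha_t$.
> 2. Form the unbiased estimate $\hat W$ of $W(z_t,m)$ from examples $2,\dots,B$.
> 3. Form the unbiased estimate $\hat H$ of $H(z_t,m)$ from examples $1,\dots,B$.
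> 4. Output $\hat g_t=\nabla_\theta\sum_g\langle\operatorname{sg}(\hat W_g),\,s(f_{\theta,g}(x_1),y_{1,g})\rangle$, where $\operatorname{sg}$ stops gradients.
> 5. Set $z_{t+1}=\operatorname{Proj}_Z(z_t-\alpha_t\hat H)$.

### 4.2 Rational Metrics: One Reciprocal per Block

Let $b=\max(0,\deg p+1-e)$. Split the outputs into blocks of size at most $\ell=\lfloor(B-b)/e\rfloor$. For each block, let $Q=\prod_g q(m_g)$, which has a constant sign $\sigma$. Store one number $u$ in an interval containing the range of $1/Q$, and set
$$u^\star=1/Q,\qquad H=\sigma(uQ-1),\qquad W_g=u\,p(m_g)\prod_{h\ne g}q(m_h).\tag{2}$$
For CCC, $b=0$, so one number serves $\lfloor B/2\rfloor$ outputs.

### 4.3 Algebraic Metrics: One Sum of Roots per Block

For two PCC outputs, the single number $z=\sqrt{V_1}+\sqrt{V_2}$ makes both roots rational:
$$\sqrt{V_1}=\frac{z^2+V_1-V_2}{2z}.$$
The same works for $\ell$ outputs, with degree about $d^\ell$. Two more steps are needed. The equation for $z$ has spurious roots, which we move out of the sketch's range by subtracting a polynomial approximation of $\xi$. The new denominators are then inverted in groups, as in (2). Appendix A.3 gives the construction.

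**Remark.** With one output, the common denominator only rescales the gradient and can be dropped. The mean direction is then exact without a sketch, using $B=2$ for CCC and $B=3$ for PCC. With several outputs, the denominators determine how the outputs are weighted against each other.

## 5 Theoretical Study

Let $\mathcal F_t$ be the information available before batch $t$, including $\theta_t$ and $z_t$.

**Assumption 5.1 (Tracking regime and richness).**

1. **Regularity.** Differentiation and expectation commute. Along the trajectory, $m(\theta_t)\in\mathcal K^G$, and $\mathbb E\|s_g\|^2$ and $\mathbb E\|\nabla_\theta s_g\|$ are uniformly bounded.
2. **Slow drift.** Almost surely $\|m(\theta_{t+1})-m(\theta_t)\|\le\alpha_t\beta_t$, for deterministic positive sequences with $\alpha_t,\beta_t\to0$ and $\sum_t\alpha_t=\infty$.
3. **Richness.** There is a finite set $\Omega$ of pairs $(f,y)$ on which the vectors $\partial_fs$ span $\mathbb R^k$. For $\mu$ in some nonempty open subset of $\mathcal K$, there are positive probability vectors $\pi_\mu$ on $\Omega$ with $\mathbb E_{\pi_\mu}s=\mu$. They are affine in $\mu$ and have a common label marginal.

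Parts 1 and 2 follow the regime of [1]. Part 3 says that the moments are not redundant. For PCC it holds whenever $\mathcal K$ contains a neighborhood of $(0,\frac12,0)$. Take $\Omega=\{-1,0,1\}\times\{\pm1\}$ and
$$\pi_\mu(0,y)=\frac{1-\mu_2}2,\qquad\pi_\mu(f,y)=\frac{\mu_2+f\mu_1+fy\mu_3}4\quad(f=\pm1).$$
The subfamily with $\mathbb Ef=0$ works for CCC, near the moment vector $(\frac12,0)$.

An estimator with a sketch rule *closes the gap* if, for every problem and trajectory satisfying parts 1 and 2,
$$\sup_t\mathbb E\|z_t\|<\infty,\qquad\mathbb E\big\|\mathbb E[\hat g_t\mid\mathcal F_t]-\nabla J(\theta_t)\big\|\to0.\tag{3}$$
This is the gradient guarantee of [1, Theorem 5.3]. Let $r^\star(G,B)$ be the least $r$ for which it can be achieved. We assume part 3 and $G\ge2$ from now on.

### 5.1 Lower Bounds for Every Sketch Rule

Let $\kappa_d(G,B)$ be the least $c\in\{0,\dots,G-1\}$ such that
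$$d^{\,n}\le\binom{n(d-1)(B-1)+c}{c},\qquad n=G-1-c.\tag{4}$$
The inequality fails at $c=0$ and holds at $c=G-1$, so $1\le\kappa_d\le G-1$. Define
$$r_0=\frac{e(G-1)}{B+e-1}-1\ \ \text{(type R)},\qquad r_0=\kappa_d(G,B)\ \ \text{(type A)},\qquad r_0=\frac{G-1}2\ \ \text{(type T)}.$$

**Theorem 5.2 (Small sketches miss the gradient direction).** There are a model, a parameter value, and finitely supported distributions $\mathbb P_m$ with a common label law, indexed by their moments $m$ in a nonempty open subset of $\mathcal K^G$, with the following property. Fix any $B\ge1$ and any $(r,B)$-estimator with $r<r_0$. For Lebesgue-almost every $m$, there are no $z\in Z$ and $\lambda\ne0$ with $\mathbb E\hat g=\lambda\nabla J$.

The proof is in Appendices B.1 and B.2. Its main step shows that one fixed sketch value gives the right direction only on a set of moments of codimension at least $r_0$.

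### 5.2 Tracking of B2P-Min

The constants $B_0$ and $C$ below depend only on $\varphi$ and $\mathcal K$.

**Theorem 5.3 (B2P-Min closes the gap).** For every polynomial sketch and every initial point in $Z$, Algorithm 1 satisfies (3). For $B\ge B_0$, there are polynomial sketches whose dimensions satisfy the upper bounds of Theorem 5.4.

The proof is in Appendices A.2 and A.3.

### 5.3 The Batch–Sketch Tradeoff

**Theorem 5.4 (Main result).** For all $G\ge2$ and $B\ge B_0$:

| Type | Lower bound on $r^\star(G,B)$ | Upper bound on $r^\star(G,B)$ |
|---|---|---|
| **P** | $0$ | $0$ |
| **R** | $\dfrac{e(G-1)}{B+e-1}-1$ | $\left\lceil\dfrac G{\lfloor(B-b)/e\rfloor}\right\rceil$ |
| **A** | $\dfrac{G-1}{\log_dB+C\log\log B}$ | $\dfrac G{\log_dB-C\log\log B}+2$ |
| **T** | $(G-1)/2$ | $kG$ |

In particular, as $B\to\infty$,
$$r^\star_{\rm CCC}=(1+o(1))\frac{2G}B\quad\text{if }\frac GB\to\infty,\qquad r^\star_{\rm PCC}=(1+o(1))\frac G{\log_2B}\quad\text{if }\frac G{\log B}\to\infty.$$

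The proof is in Appendix B.3. To halve the sketch, one doubles the batch size for CCC and squares it for PCC.

### 5.4 Approximate PCC Gradients

On a fixed $\mathcal K$, polynomial approximation of $\psi$ makes the bias exponentially small in $B$ without a sketch. The rate depends on a lower bound for the variances. Without such a bound, even crude approximation needs a sketch of asymptotically the same size as exactness.

Say that $\mathbb E\hat g$ has *distortion at most $K$* if, for some $\lambda>0$, each of its coordinates is the corresponding coordinate of $\nabla J$ times a factor in $[\lambda/K,\lambda]$. In this subsection the weights $w$ need no regularity in $z$.

**Theorem 5.5 (No constant-factor approximation).** Let $\kappa=\kappa_2(G,B)$. There is $\varepsilon=\varepsilon(G,B)>0$ with the following property. For each $R>1$ there is a family of PCC problems on a fixed finite support, whose prediction variances differ by factors of at most $R$. Suppose that the sketch is a function of the distribution and that the distortion is at most $K$ throughout this family.

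1. If the sketch is continuous with values in $\mathbb R^r$, and $r<\kappa$, then $K\ge R^\varepsilon/2$.
2. If the sketch is any function with at most $N$ values, then $\log(2K)\ge\varepsilon N^{-1/\kappa}\log R$.

Conversely, there are absolute constants $B_0,C$ such that, for $B\ge B_0$, a continuous sketch of dimension at most $G/(\log_2B-C\log\log B)+2$ gives $\mathbb E\hat g=\nabla J$ whenever all prediction variances are positive.

The proof is in Appendix B.4. The hard instances have sparse predictions bounded by one.

## 6 Worked Examples

The numbers below are evaluations of the bounds (Appendix B.3). We ran no experiments. The first row has the number of genes and the default batch size of the 10xProteomic benchmark in [1].

| $G$ | $B$ | B2P-EMA sketch | Optimal CCC sketch | Optimal PCC sketch |
|---|---|---|---|---|
| 250 | 32 | 750 | 15 or 16 | at least 24 |
| 20,000 | 1,024 | 60,000 | 39 or 40 | more than 1,200 |

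One stored number suffices for CCC at $B=2G$. For PCC, it requires $B\ge2^{G-2}/G$.

## 7 Conclusion

The algebraic type of a metric's gradient determines how far a batch can replace a moment sketch. The saving is linear in $B$ for CCC, logarithmic for PCC, and at most a constant factor for transcendental metrics.

The results have three limits. Like the theorem of [1], they concern gradient tracking and do not give convergence of the coupled training dynamics. They do not cover methods that are correct only on average over time, such as methods that visit one output at a time. Finally, B2P-Min minimizes the sketch dimension, and its variance and arithmetic cost can be much larger than those of B2P-EMA.

---

# Appendix

## A Additional Proofs and Derivations

### A.1 Useful facts

Besides textbook algebra and geometry, we use three published results.

**(F1)** [18] If $\xi$ is real-analytic near a compact convex set $\mathcal K\subset\mathbb R^k$, there are $C<\infty$ and $\vartheta<1$ such that, for every $n$, some real polynomial of degree at most $n$ is within $C\vartheta^n$ of $\xi$ on $\mathcal K$.

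**(F2)** [19] An analytic subset of a real-analytic manifold is a countable union of connected analytic submanifolds. If the manifold is connected and the subset is proper, these have smaller dimension than the manifold.

**(F3)** [16; 17, Theorem 1.1] Let $1\le r\le n$. Every continuous map $\mathbb R^n\to\mathbb R^r$ has a fiber whose $\delta$-neighborhood, for every $\delta>0$, has standard Gaussian measure at least that of the centered $\delta$-ball in $\mathbb R^r$.

### A.2 Proof of Theorem 5.3 (tracking)

Write $m^t=m(\theta_t)$ and $a_t=\mathbb E\|z_t-z^\star(m^t)\|^2$. Constants in this proof may depend on everything except $t$.

**Step 1: Tracking of the sketch.** Each monomial in $\hat H$ is a product of independent factors with bounded second moments. So $\hat H$ has conditional mean $H(z_t,m^t)$ and bounded conditional second moment. Projection onto $Z$ is nonexpansive, so (1) gives
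$$\mathbb E\|z_{t+1}-z^\star(m^t)\|^2\le(1-2\gamma\alpha_t)a_t+C\alpha_t^2.$$
Since $Z$ is bounded and $z^\star$ is Lipschitz, replacing $m^t$ by $m^{t+1}$ changes the squared distance by at most $C\alpha_t\beta_t$. Fix $\epsilon>0$. For all large $t$ we have $C(\alpha_t+\beta_t)\le2\gamma\epsilon$ and $2\gamma\alpha_t\le1$, and hence
$$a_{t+1}-\epsilon\le(1-2\gamma\alpha_t)(a_t-\epsilon).$$
As $\sum\alpha_t=\infty$, we get $\limsup a_t\le\epsilon$. Thus $a_t\to0$.

**Step 2: The gradient.** Given $\mathcal F_t$, the estimate $\hat W$ is independent of example 1. Therefore
$$\mathbb E[\hat g_t\mid\mathcal F_t]-\nabla J(\theta_t)=\sum_g\mathbb E[\nabla_\theta s_g]^\top\big(W_g(z_t,m^t)-W_g(z^\star(m^t),m^t)\big).$$
Its expected norm is at most $C\sqrt{a_t}$, which tends to zero. ∎

### A.3 Proof of Theorem 5.3 (constructions)

In type P, take $r=0$ and $W=\Psi$, with $B\ge\deg\varphi$. In type T, take $Z=\mathcal K^G$, $H=z-m$ and $W=\Psi(z)$.

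In type R, use (2). Then $H=|Q|(u-u^\star)$, and $W_g=\psi(m_g)$ at $u=u^\star$, so (1) holds. The degrees are at most $\ell e\le B$ and $(\ell-1)e+\deg p\le B-1$. This works for all $B\ge b+e$.

It remains to treat type A. Below, $C$ depends only on $\varphi$ and $\mathcal K$.

**Step 1: The polynomials of a block.** Let $\xi_1=\xi,\xi_2,\dots,\xi_d$ be the complex roots of $F(\mu,\cdot)$. By compactness there are constants with $0<a\le|\xi-\xi_j|\le a'$ on $\mathcal K$ for all $j\ne1$. Put $A=1+2a'/a\ge3$. Given $\ell\ge2$, fact (F1) provides a polynomial $P$ of degree at most $C\ell$ with
$$\sup_{\mathcal K}|\xi-P|\cdot\sum_{g\le\ell}A^g\le a/4.$$
Consider a block of $n\le\ell$ outputs, numbered $1,\dots,n$. For $j\in\{1,\dots,d\}^n$ define
$$\zeta_j=\sum_{g\le n}A^g\big(\xi_{j_g}(m_g)-P(m_g)\big),$$
and set
$$E_0(z,m)=\prod_j(z-\zeta_j),\qquad E_g(z,m)=\sum_j\xi_{j_g}(m_g)\prod_{j'\ne j}(z-\zeta_{j'}).$$
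These expressions are symmetric in the roots belonging to each output. Since $F$ is monic, they are real polynomials in $(z,m)$. The roots grow at most polynomially on $\mathbb C^k$, so $\zeta_j=O((1+\|m\|)^{C\ell})$. Hence $E_0$ and $E_g$ have degree at most $C\ell d^\ell$ in $m$.

**Step 2: Isolating the correct root.** Let $\mathbf 1=(1,\dots,1)$ and $z^\star=\zeta_{\mathbf 1}$. Then $z^\star\in I=[-a/4,a/4]$. If $j\ne\mathbf 1$ and $g$ is the last index with $j_g\ne1$, then
$$|\zeta_j-z^\star|\ge A^ga-a'\sum_{h<g}A^h\ge A^ga/2\ge a.$$
So $E_0=(z-z^\star)L(z,m)$, where $L$ is real, continuous and nowhere zero on $I\times\mathcal K^n$. This set is compact and connected. Thus $L$ has a constant sign $\sigma$ and is bounded away from zero.

**Step 3: Recovering the gradient.** At $z=z^\star$, only the term $j=\mathbf 1$ of $E_g$ survives. Hence $E_g=\xi(m_g)\,\partial_zE_0$ there, and $\partial_zE_0=L\ne0$. Define
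$$Q=(\partial_zE_0)^{d-1}\prod_hq(m_h),\qquad N_g=(\partial_zE_0)^{d-1}\,p\Big(m_g,\frac{E_g}{\partial_zE_0}\Big)\prod_{h\ne g}q(m_h).$$
Both are polynomials of degree at most $C\ell d^\ell$ in $m$. At $z=z^\star$ we have $Q\ne0$ and $\psi(m_g)=N_g/Q$.

**Step 4: Sharing the denominators.** Split the outputs into $\lceil G/\ell\rceil$ blocks, and the blocks into $\lceil G/\ell^2\rceil$ groups of at most $\ell$. For each group, let $\bar Q$ be the product of the polynomials $Q$ of its blocks. Let $u^\star=1/\bar Q(z^\star,m)$, which has a constant sign $\sigma'$.

The sketch has one coordinate $z\in I$ per block. It has one coordinate $u$ per group, in a compact interval containing the range of $u^\star$. The corresponding components of $H$ are $M\sigma E_0$ and $\sigma'(u\bar Q-1)$, for a constant $M$. Let $W_g$ be $uN_g$ times the polynomials $Q$ of the other blocks in the group.

The targets $z^\star,u^\star$ are analytic near $\mathcal K^G$, hence Lipschitz. At the targets, $W=\Psi$. Writing $\Delta z$ and $\Delta u$ for the vectors of deviations, we have
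$$\sigma'(u\bar Q-1)=|\bar Q(z^\star,m)|\,(u-u^\star)+O(\|\Delta z\|).$$
The inner product in (1) is therefore at least
$$Mc_1\|\Delta z\|^2+c_2\|\Delta u\|^2-c_3\|\Delta z\|\|\Delta u\|,$$
with positive constants independent of $M$. For large $M$ this gives (1).

**Step 5: Counting.** All degrees in $m$ are at most $C\ell^2d^\ell$. The largest $\ell$ with $C\ell^2d^\ell\le B-1$ is at least $\log_dB-O(\log\log B)$. The dimension is
$$\lceil G/\ell\rceil+\lceil G/\ell^2\rceil\le\frac G{\ell-1}+2.\qquad∎$$

## B Proofs for the Theoretical Study

### B.1 A fixed polynomial is aligned only in high codimension

First we remove a null set of moments. In types A and T, let $U_0=\{\mu\in U:\psi(\mu)\ne0\}$.

In type R, choose $v\in\mathbb R^k$ at which the top-degree part of $q$ is nonzero. The common zero set of $q,p_1,\dots,p_k$ in $\mathbb C^k$ has codimension at least two. The lines in direction $v$ that meet it therefore lie in a proper algebraic set. Obtain $U_0$ from $U$ by removing that set and the zeros of $q$ and $\psi$.

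In every case, $U_0$ is open and has full measure in $U$.

**Lemma B.1.** Let $W:\mathbb R^{kG}\to\mathbb R^{kG}$ be a polynomial map of degree at most $B-1$. Let $\mathcal M\subset U_0^G$ be an analytic submanifold of codimension $c$ on which $W=\lambda\Psi$, for a nowhere zero function $\lambda$. Then $c\ge r_0$.

*Proof.* **Step 1: Freezing one output.** Let $T_0=\mathbb R^k$ in types A and T, and $T_0=\mathbb Rv$ in type R. Put $T=T_0^{G-1}\times\{0\}$. Choose $m^\circ\in\mathcal M$ where the projection $\mathcal M\to\mathbb R^{kG}/T$ has maximal rank. By the rank theorem, $\mathcal M\cap(m^\circ+T)$ contains a connected analytic submanifold $\mathcal M'$ of codimension at most $c$ in $m^\circ+T$.

It suffices to bound this codimension, which we again call $c$. We may assume $c<G-1$, since $r_0\le G-1$.

Choose $i$ with $\psi_i(m_G^\circ)\ne0$, and put $\Lambda=W_{G,i}/\psi_i(m^\circ_G)$. This polynomial has degree at most $B-1$ and equals $\lambda$ on $\mathcal M'$. Thus
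$$\Lambda\ne0,\qquad W_g=\Lambda\,\psi(m_g)\quad(g<G)\qquad\text{on }\mathcal M'.\tag{5}$$

**Step 2: Types A and T.** Shrink $\mathcal M'$ so that it is a graph over an open box in all but $c$ of the coordinates. Call the free coordinates $X$ and the other $c$ coordinates $X'$. At least $n=G-1-c$ outputs have all their coordinates in $X$. Number $n$ of them $1,\dots,n$.

Choose a real linear combination $\chi$ of the coordinates of $\psi$ such that $1,\chi,\dots,\chi^{d-1}$ are linearly independent over $\mathbb R[\mu]$. In type T this is possible for every $d$. Let $Y_g$ be the same combination of the coordinates of $W_g$. Consider the $d^n$ polynomials
$$\prod_{g\le n}Y_g^{\,j_g}\Lambda^{d-1-j_g},\qquad0\le j_g<d.$$
Each has degree at most $n(d-1)(B-1)$ in $X'$. The number of monomials in $X'$ of at most that degree is the right side of (4). If (4) fails, these polynomials satisfy a nontrivial linear relation with coefficients $R_j\in\mathbb R[X]$. Restrict it to $\mathcal M'$ and divide by $\Lambda^{n(d-1)}$. By (5),
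$$\sum_jR_j(X)\prod_{g\le n}\chi(m_g)^{j_g}=0\qquad\text{on the box}.$$

The functions $\mu^a\chi(\mu)^j$, with $a\in\mathbb N^k$ and $j<d$, are linearly independent over $\mathbb R$. By analyticity, this remains true on every nonempty open subset of $U$. Products of independent families in disjoint sets of variables are independent. So every $R_j$ is zero, a contradiction.

Hence (4) holds. In type A, this gives $c\ge\kappa_d$. In type T, it gives $d^n=O(d^c)$ as $d\to\infty$. Then $n\le c$, that is, $c\ge(G-1)/2$.

**Step 3: Type R, reduction to a curve.** Now let $n=G-1$, and write $m_g=m_g^\circ+\tau_gv$. Let $q_g(\tau_g)$ and $p_g(\tau_g)$ be the restrictions of $q$ and of the vector $p$ to this line. By the choice of $v$ and $U_0$, the polynomial $q_g$ has degree $e$, and $p_g\ne0$ at each complex root of $q_g$.

Let $\mathcal X$ be the Zariski closure of $\mathcal M'$ in complex projective $n$-space, with $\tau_g=x_g/x_0$. It is irreducible because $\mathcal M'$ is connected and analytic. Its dimension is at least $n-c\ge1$. By (5), the identity $q_gW_g=p_g\Lambda$ holds on $\mathcal X$, and neither $\Lambda$ nor any $q_g$ vanishes identically there.

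Consider the hyperplanes $x_g=ax_0$, where $a$ is a root of $q_g$. Any $c+2$ of them with distinct indices $g$ meet in a linear space of dimension $n-c-2\le\dim\mathcal X-2$. Cut $\mathcal X$ by $\dim\mathcal X-1$ general hyperplanes and take an irreducible component. This is a projective curve that misses all these finitely many linear spaces. None of $x_0,\Lambda,q_g$ vanishes identically on it. Let $\Gamma$ be its normalization.

**Step 4: Type R, counting zeros.** For $\mathfrak p\in\Gamma$, put
$$\nu(\mathfrak p)=\max\big(0,\max_g(-\operatorname{ord}_{\mathfrak p}\tau_g)\big),\qquad b_g(\mathfrak p)=\operatorname{ord}_{\mathfrak p}q_g+e\,\nu(\mathfrak p).$$
Let $\delta=\sum_{\mathfrak p}\nu(\mathfrak p)$. It is positive because some $\tau_g$ is nonconstant. A polynomial of degree at most $D$ in $\tau$ has order at least $-D\nu(\mathfrak p)$ at $\mathfrak p$. We use three observations.

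(a) The orders of a nonzero rational function on $\Gamma$ sum to zero. So $\sum_{\mathfrak p}b_g(\mathfrak p)=e\delta$.

(b) The number $\operatorname{ord}_{\mathfrak p}(\tau_g-a)+\nu(\mathfrak p)$ is the vanishing order of the linear form $x_g-ax_0$ at $\mathfrak p$. Summing it over the roots $a$ of $q_g$, with multiplicity, gives $b_g(\mathfrak p)$. So $b_g(\mathfrak p)\ge0$, and by Step 3 it is positive for at most $c+1$ indices $g$.

(c) We have $b_g(\mathfrak p)\le\operatorname{ord}_{\mathfrak p}\Lambda+(B-1+e)\nu(\mathfrak p)$. If $\operatorname{ord}_{\mathfrak p}q_g\le0$, this follows from $\operatorname{ord}_{\mathfrak p}\Lambda\ge-(B-1)\nu(\mathfrak p)$. Otherwise $\tau_g(\mathfrak p)$ is a root of $q_g$, so some coordinate $p_{g,i}$ has order zero at $\mathfrak p$. Then
$$\operatorname{ord}_{\mathfrak p}\Lambda=\operatorname{ord}_{\mathfrak p}q_g+\operatorname{ord}_{\mathfrak p}W_{g,i}\ge\operatorname{ord}_{\mathfrak p}q_g-(B-1)\nu(\mathfrak p),$$
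which again gives the claim.

Combining (a), (b) and (c),
$$ne\delta=\sum_{\mathfrak p}\sum_gb_g(\mathfrak p)\le(c+1)\sum_{\mathfrak p}\big(\operatorname{ord}_{\mathfrak p}\Lambda+(B-1+e)\nu(\mathfrak p)\big)=(c+1)(B-1+e)\delta.$$
Dividing by $\delta$ gives $c\ge r_0$. ∎

### B.2 Proof of Theorem 5.2

**Step 1: The distributions.** Fix $\mu^0$ in the open set of Assumption 5.1(3), and write $\pi=\pi_{\mu^0}$. For $\omega=(\omega^1,\dots,\omega^G)\in\Omega^G$, let
$$\mathbb P_m(\omega)=\Big(\prod_g\pi(\omega^g)\Big)\Big(1+\sum_g\frac{\pi_{m_g}(\omega^g)-\pi(\omega^g)}{\pi(\omega^g)}\Big).$$
For $m$ near $(\mu^0,\dots,\mu^0)$, this is a positive probability vector. It is affine in $m$ and has marginals $\pi_{m_g}$. Its label law does not depend on $m$.

Use the *tabular model*. The input is $\omega$ itself, and $f_{\theta,g}(\omega)=\theta_{\omega,g}$. We evaluate at the parameter where $\theta_{\omega,g}$ is the $f$-coordinate of $\omega^g$.

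**Step 2: The mean estimate is polynomial.** The $(\omega,g)$ coordinates of $\nabla J$ and $\mathbb E\hat g$ are
$$\mathbb P_m(\omega)\,\langle\psi(m_g),\partial_fs(\omega^g)\rangle\qquad\text{and}\qquad\mathbb P_m(\omega)\sum_i\mathbb E[w_{i,g}\mid\omega_i=\omega].\tag{6}$$
Each conditional expectation averages over $B-1$ independent examples. So the last sum is a polynomial in $m$ of degree at most $B-1$, with coefficients locally Lipschitz in $z$.

Since the vectors $\partial_fs$ span $\mathbb R^k$, a fixed linear map recovers $\Psi(m)$ from the inner products in (6). Apply the same map to the sums in (6), and call the result $W_z(m)$. Then $\mathbb E\hat g=\lambda\nabla J$ implies $W_z(m)=\lambda\Psi(m)$.

**Step 3: Counting dimensions.** Let $\mathcal P$ be the space of polynomial maps $\mathbb R^{kG}\to\mathbb R^{kG}$ of degree at most $B-1$. Put
$$\mathcal I=\{(W,m)\in\mathcal P\times U_0^G:\ W(m)\ne0,\ W(m)\wedge\Psi(m)=0\}.$$
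This is an analytic subset of an open set. Apply (F2) to $\mathcal I$, then to the locus in each piece where the projection to $\mathcal P$ drops rank, and so on. This writes $\mathcal I$ as a countable union of analytic manifolds on which the projection has constant rank.

By the rank theorem, $\mathcal I$ is covered by countably many analytic charts $(W,o)\mapsto(W,\phi(W,o))$. Here $W$ ranges over a submanifold $\mathcal N\subset\mathcal P$, the point $o$ ranges over an open subset of some $\mathbb R^n$, and each $\phi(W,\cdot)$ is an embedding. Lemma B.1 gives $n\le kG-r_0$.

Suppose that $m\in U_0^G$ and $W_z(m)=\lambda\Psi(m)$ for some $z$ and some $\lambda\ne0$. Then $m=\phi(W_z,o)$ in one of these charts. The map $(z,o)\mapsto\phi(W_z,o)$ is locally Lipschitz on its domain, which is a subset of $\mathbb R^{r+n}$. If $r<r_0$, then $r+n<kG$, so its image is null. There are countably many charts, and $U^G\setminus U_0^G$ is null. ∎

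### B.3 Proof of Theorem 5.4

The upper bounds were proved in Appendix A.

**Step 1: Tracking forces exactness.** Suppose that an $(r,B)$-estimator closes the gap. Run it on $\mathbb P_m$ with the tabular parameter held fixed. By (3) and Markov's inequality, there is a bounded sequence of sketch values whose biases tend to zero. The set $Z$ is closed and the bias is continuous in $z$, so some $z\in Z$ has zero bias. This holds for every $m$ in the family. Theorem 5.2 therefore gives $r\ge r_0$.

**Step 2: Estimating $\kappa_d$.** Let $c=\kappa_d$ and $x=(G-1-c)/c$, so that $c=(G-1)/(1+x)$. Using $\binom Nc\le(3N/c)^c$ in (4) gives
$$d^{\,x}\le3\big(1+(d-1)(B-1)x\big).\tag{7}$$
Hence $x\le\log_dB+\log_d\log B+O(1)$, which is the type A bound. ∎

For Section 6, the CCC entries follow from the type R bounds, which hold for all $B\ge2$. For PCC with $(G,B)=(250,32)$ and $c\le23$, the right side of (4) is at most $7719^{23}/23!<2^{226}$, so (4) fails. For $B=1024$, (7) forces $x<15.6$. For $c=1$, (4) gives $2^{G-2}\le GB$.

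### B.4 Proof of Theorem 5.5

In Steps 1–4, constants depend only on $G$ and $B$.

**Step 1: The distributions.** For $u\in[0,1]^{G-1}$, put $v_g=R^{-u_g}$ for $g<G$, and $v_G=1$. Let $y$ be uniform on $\{\pm1\}^G$. Independently, let $f$ be plus or minus the $g$th unit vector with probability $v_g/(4G)$ each, and zero otherwise. Then $m_g=(0,v_g/(2G),0)$, and the law is affine in $v$. Use the tabular model.

Apply (6) at the point $f=0$, $y=(1,\dots,1)$. The inner product there is $\sqrt{2G/v_g}$. For a fixed sketch value $z$, the sum there is a polynomial $W_g(v_1,\dots,v_{G-1})$ of degree at most $B-1$. Let $\mathcal A_z$ be the set of $u$ at which the sketch equals $z$. The distortion bound gives $W_G\ne0$ and
$$K^{-1}\le\sqrt{v_g}\;W_g/W_G\le K\qquad\text{on }\mathcal A_z.\tag{8}$$

Let $\delta=\log(2K)/\log R$. We may assume $\delta<1$, by taking $\varepsilon\le1$. We claim that, for every $z$,
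$$\operatorname{vol}\{u\in[0,1]^{G-1}:\operatorname{dist}(u,\mathcal A_z)\le\delta\}\le C\delta^\kappa.\tag{9}$$

**Step 2: A relation for each set of outputs.** Let $n=G-\kappa\ge1$, and fix $I\subset\{1,\dots,G-1\}$ of size $n$. There are $\kappa-1$ variables $v_g$ outside $I$, and (4) fails for $d=2$ and $c=\kappa-1$. As in Lemma B.1, the $2^n$ polynomials
$$W_G^{\,n-|S|}\prod_{g\in S}W_g,\qquad S\subset I,$$
are linearly dependent over $\mathbb R[v_I]$. By Cramer's rule, the coefficients of a relation can be taken of degree at most $2^nnB$. Dividing by $W_G^n$ gives
$$\sum_{S,a}c_{S,a}\,v_I^{\,a}\prod_{g\in S}\frac{W_g}{W_G}=0\qquad\text{on }\mathcal A_z.$$
There are at most $C$ terms, and the coefficients are not all zero. Discard the terms with zero coefficient.

By (8), each remaining term is nonzero on $\mathcal A_z$. The logarithm of its modulus is within $n\log K$ of
$$\log|c_{S,a}|-\langle a-\tfrac12\mathbf 1_S,\,u\rangle\log R.$$
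The vectors $a-\frac12\mathbf 1_S$ are pairwise distinct, because $a$ is integral. Since the terms sum to zero, the two largest moduli are within a factor $C$ of each other. Hence every $u\in\mathcal A_z$ lies in one of at most $C$ slabs
$$|\langle h,u\rangle-\beta|\le C\delta,$$
one for each pair of terms. Each normal $h$ is nonzero and supported in $I$. It belongs to a finite set depending only on $G$ and $B$.

**Step 3: The volume bound.** Applying Step 2 to every $I$ covers $\mathcal A_z$ by at most $C$ sets. Each is an intersection of slabs, with one slab for every $I$.

In each intersection, the normals span a space of dimension at least $\kappa$. Otherwise that space would project injectively onto some $\kappa-1$ coordinates. The normal belonging to the complementary set $I$ would then be zero.

Choose $\kappa$ independent normals. Enlarging their slabs by $\delta$ keeps the widths below $C\delta$. The enlarged slabs meet the cube in volume at most $C\delta^\kappa$, since there are only finitely many possible normals. This proves (9).

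**Step 4: The two lower bounds.** If the sketch takes at most $N$ values, the sets $\mathcal A_z$ cover the cube. So $1\le NC\delta^\kappa$, which is claim 2. It also gives claim 1 for $r=0$.

Now let the sketch be continuous, with $1\le r<\kappa$. The coordinatewise normal distribution function is 1-Lipschitz and carries Gaussian measure to volume on the cube. Compose it with the sketch and apply (F3). This gives a set $\mathcal A_z$ whose $\delta$-neighborhood in the cube has volume at least $\delta^r/C$. By (9), $\delta^r\le C\delta^\kappa$, so $\delta\ge1/C$. This is claim 1.

**Step 5: The converse.** In Appendix A.3, take $\xi=\sqrt V$ and $P=0$, and replace each weight $A^g$ by $1$. The roots of $E_0$ are then $\sum_g\pm\sqrt{V_g}$. The target $z^\star=\sum_g\sqrt{V_g}$ is strictly the largest, so $\partial_zE_0(z^\star,m)>0$ whenever all variances are positive.

Consequently $(z^\star,u^\star)$ is continuous on all of $U^G$, and $W=\Psi$ at this target everywhere on $U^G$. Lines 2 and 4 of Algorithm 1, evaluated at the target, give an unbiased estimate. The degree and dimension counts of Appendix A.3 are unchanged, and their constants are now absolute. ∎
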